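# Equilibria of Iterative Softmax: A Short Proof of the Bifurcation and Stability Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-organizing neural networks (SONN) for assignment problems return their weights to the simplex through a softmax map with a temperature parameter. Tiňo classified the equilibria of this map when it is iterated on its own, finding their position, their number at each temperature, their order of appearance and their linear stability. We give a short, self-contained proof of the whole classification, for every dimension $N\ge2$ and every temperature $T>0$. Each non-uniform equilibrium takes two coordinate values. When the logarithm of their ratio is used as the parameter, the reciprocal of the radial eigenvalue is an average of exponentials, and so is convex. This one fact yields the number of equilibria, their radial stability, and the strengthening of the non-uniform attractors under cooling. The results concern the autonomous renormalization step only.

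## 1 Introduction

A SONN (Smith, 1995) searches for a good assignment by alternately reinforcing promising weights and renormalizing them. With softmax renormalization, the search depends sharply on the temperature. Kwok and Smith (2005) observed a temperature at which the network moves intermittently among good solutions, and proposed to explain it through the bifurcations of the renormalization map.

Tiňo (2007) began the rigorous study of this map. The sequel (Tiňo, ms.) counts its equilibria at every temperature (theorem 4.6 there) and determines their stability (section 5 there). We take this entire classification as the theorem to be proved. The original count relies on the concavity of a temperature curve, imported from the earlier paper. Radial stability is then settled by a separate computation and three comparison arguments. A further concavity claim handles the equilibria near the vertices.

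The same points are studied in statistical mechanics, as the critical points of the Curie–Weiss–Potts free energy $\sum_i(Tw_i\ln w_i-w_i^2/2)$. Ellis and Wang (1990) describe its global minimizers, and Landim and Seo (2016) describe the landscape for $N=3$. Galanis et al. (2015, lemma 7) use a convex auxiliary function to count the critical points with one large coordinate. The closest work is that of Lee (2022), which treats all $N\ge3$ and is the basis of the account in (Kim and Lee, 2026). Lee first analyzes a scalar equation for the critical points and then determines the signs of the Hessian eigenvalues.

In this paper, counting and stability come from the same short lemma (lemma 4.2). It writes the reciprocal of the radial eigenvalue as an integral whose convexity is evident, so no second derivative or determinant has to be computed. None of the works above is used in the proofs. Apart from elementary calculus and linear algebra, we need only the principle of linearized stability, stated in section 3.

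Sections 2 and 3 set up the dynamics. Section 4 locates and counts the equilibria, and section 5 determines their stability. Section 6 compares the argument with earlier ones, and section 7 concludes.

## 2 SONN with softmax weight renormalization

An $(M,N)$-SONN assigns $M$ items to $N$ outputs. Item $i$ carries a probability vector $\mathbf w_i\in\mathbb R^N$ of assignment weights. After each reinforcement step, every $\mathbf w_i$ is replaced by $\mathbf F(\mathbf w_i;T)$, where $T>0$ and

$$F_j(\mathbf w;T)=\frac{e^{w_j/T}}{\sum_{l=1}^N e^{w_l/T}},\qquad j=1,\dots,N. \tag{1}$$

The *SONN renormalization step* is thus a product of $M$ copies of $\mathbf F$. Its equilibria are the $M$-tuples of fixed points of $\mathbf F$, and its Jacobian is block diagonal. It therefore suffices to study one copy. Throughout, $N\ge2$.

## 3 Iterative softmax

*Iterative softmax* (ISM) is the dynamics $\mathbf w\mapsto\mathbf F(\mathbf w;T)$ on the open simplex of probability vectors with positive coordinates. Write $\mathbf 1$ for the vector of ones and a prime for transposition of vectors. By (1), the Jacobian at a fixed point $\mathbf w$ is

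$$J=\frac1T\big(\operatorname{diag}(\mathbf w)-\mathbf w\mathbf w'\big). \tag{2}$$

The *principle of linearized stability* says that a fixed point of a smooth map is asymptotically stable if all eigenvalues of its Jacobian have modulus below 1, and unstable if some eigenvalue has modulus above 1.

The maximum entropy point $\overline{\mathbf w}=\mathbf 1/N$ is fixed for every $T$. There $J$ acts on vectors with zero sum as multiplication by $1/(NT)$. Hence $\overline{\mathbf w}$ is asymptotically stable for $T>1/N$ and unstable for $T<1/N$.

## 4 Equilibria of the renormalization step

### 4.1 Notation

Let $A$ be a nonempty proper subset of $\{1,\dots,N\}$, with indicator vector $\mathbf 1_A$. Put $k=|A|$ (Tiňo's $N_1$) and $\rho=k/N$. For $x\ge0$, let $\mathbf w_A(x)=\mathbf F(x\mathbf 1_A;1)$. Its coordinates are

$$\gamma_1=\frac{e^x}{Z}\ \text{ on }A,\qquad \gamma_2=\frac1Z\ \text{ off }A,\qquad\text{where } Z=ke^x+N-k.$$

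Thus $x=\ln(\gamma_1/\gamma_2)$. The gap $g=\gamma_1-\gamma_2$ satisfies

$$g(x)=\frac{e^x-1}{Z},\qquad g'(x)=\frac{Ne^x}{Z^2},\qquad \mathbf w_A(x)=\overline{\mathbf w}+g(x)\,(\mathbf 1_A-\rho\mathbf 1). \tag{3}$$

As $x$ runs over $[0,\infty)$, the gap increases from $0$ to $1/k$, and $\gamma_1$ increases from $1/N$ to $1/k$. So $\mathbf w_A(x)$ traces the half-open segment $\ell_A$ from $\overline{\mathbf w}$ towards $\mathbf 1_A/k$, the maximum entropy point of the face spanned by $A$. Distinct segments meet only at $\overline{\mathbf w}$, because for $x>0$ the set $A$ marks the largest coordinates.

For $x>0$ define

$$T_k(x)=\frac{g(x)}{x}=\frac{e^x-1}{x\,[N+k(e^x-1)]},\qquad \lambda_*(x)=\frac{x\,g'(x)}{g(x)}. \tag{4}$$

Section 5 identifies $\lambda_*$ as the radial eigenvalue of $J$. Finally, put $T_E(N,k)=\sup_{x>0}T_k(x)$.

### 4.2 Bifurcations of equilibria

**Theorem 4.1** *For every $T>0$, each segment $\ell_A$ is invariant under ISM, with*

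$$\mathbf F(\mathbf w_A(x);T)=\mathbf w_A\big(g(x)/T\big). \tag{5}$$

*The equilibria other than $\overline{\mathbf w}$ are exactly the points $\mathbf w_A(x)$ with $x>0$ and $T_{|A|}(x)=T$.*

Proof: We have $\mathbf w_A(x)=g(x)\mathbf 1_A+\gamma_2\mathbf 1$, and adding a multiple of $\mathbf 1$ to the argument does not change (1). This gives (5), so $\mathbf w_A(x)$ is fixed exactly when $g(x)=Tx$.

Conversely, all coordinates of a fixed point solve one equation $e^{t/T}=ct$, where $c$ is the denominator in (1). A line meets the graph of an exponential at most twice. A fixed point other than $\overline{\mathbf w}$ therefore has exactly two coordinate values $\gamma_1>\gamma_2>0$. It equals $\mathbf w_A(\ln(\gamma_1/\gamma_2))$, where $A$ is the set of positions of $\gamma_1$. *Q.E.D.*

The next lemma is the heart of the proof.

**Lemma 4.2** *Let $1\le k<N$. There is a number $x_k\ge0$, positive exactly when $k<N/2$, such that $\lambda_*>1$ on $(0,x_k)$, and $\lambda_*$ decreases strictly from 1 to 0 on $(x_k,\infty)$.*

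Proof: By (3) and (4), $1/\lambda_*=(1-e^{-x})(\rho e^x+1-\rho)/x$. That is,

$$\frac1{\lambda_*(x)}=\rho\,\frac{e^x-1}{x}+(1-\rho)\,\frac{1-e^{-x}}{x}=\int_0^1\big[\rho e^{sx}+(1-\rho)e^{-sx}\big]\,ds. \tag{6}$$

The integral is a strictly convex function of $x\ge0$, since the integrand is so for each $s>0$. It has value 1 and slope $\rho-\frac12$ at $x=0$, and it tends to infinity.

If $\rho\ge\frac12$, it therefore increases strictly from the start, and we take $x_k=0$. If $\rho<\frac12$, it dips below 1, returns to 1 at a single point $x_k>0$, and increases strictly from there on. *Q.E.D.*

We call an equilibrium $\mathbf w_A(x)$, $x>0$, *inner* if $x<x_k$, a *fold* if $x=x_k$, and *outer* if $x>x_k$.

**Theorem 4.3** *Let $|A|=k$. Apart from $\overline{\mathbf w}$, the equilibria on $\ell_A$ are as follows.*

1. *If $k<N/2$, then $T_E(N,k)=T_k(x_k)>1/N$. There is no equilibrium for $T>T_E(N,k)$, and one fold at $T=T_E(N,k)$. There is one inner and one outer equilibrium for $1/N<T<T_E(N,k)$, and a single outer one for $T\le1/N$.*
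2. *If $k\ge N/2$, then $T_E(N,k)=1/N$. There is no equilibrium for $T\ge1/N$, and a single outer one for $T<1/N$.*

*An inner equilibrium moves monotonically to $\overline{\mathbf w}$ as $T\downarrow1/N$. An outer one moves monotonically to $\mathbf 1_A/k$ as $T\downarrow0$. For $N\ge3$ and $K=\lceil N/2\rceil-1$,*

$$\tfrac12>T_E(N,1)>T_E(N,2)>\dots>T_E(N,K)>\tfrac1N. \tag{7}$$

Proof: Logarithmic differentiation of $T_k=g/x$ gives

$$\frac{x\,T_k'(x)}{T_k(x)}=\lambda_*(x)-1. \tag{8}$$

By lemma 4.2, $T_k$ increases strictly on $(0,x_k)$ and decreases strictly on $(x_k,\infty)$. Its limit at $0$ is $g'(0)=1/N$. Its limit at infinity is $0$, since $g<1/k$. Reading off the solutions of $T_k(x)=T$ proves everything except (7).

By (4), $T_k(x)$ decreases strictly in $k$ for each $x>0$. So for $k<K$,

$$T_E(N,k+1)=T_{k+1}(x_{k+1})<T_k(x_{k+1})\le T_E(N,k).$$

Lastly, $Z\ge e^x+1$ gives $g(x)\le\tanh(x/2)<x/2$, whence $T_1(x_1)<\frac12$. *Q.E.D.*

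The fold condition $\lambda_*=1$ reads $x=(\gamma_1-\gamma_2)/(N\gamma_1\gamma_2)$, and $\gamma_2=(1-k\gamma_1)/(N-k)$. Hence, for $k<N/2$, the larger coordinate $\gamma_1^*$ of the fold is the unique solution in $(1/N,1/k)$ of

$$\ln\frac{(N-k)\gamma_1}{1-k\gamma_1}=\frac{\gamma_1-1/N}{\gamma_1(1-k\gamma_1)}. \tag{9}$$

**Theorem 4.4** *At temperature $T>0$, ISM has $1+\mathcal N_N(T)$ equilibria, and the $(M,N)$-SONN renormalization step has $(1+\mathcal N_N(T))^M$. For $N\ge3$, with $K=\lceil N/2\rceil-1$ and $B_j=\sum_{n=1}^j\binom Nn$,*

$$\mathcal N_N(T)=\begin{cases}
0, & T>T_E(N,1),\\
\binom Nj+2B_{j-1}, & T=T_E(N,j),\quad 1\le j\le K,\\
2B_{j-1}, & T_E(N,j)<T<T_E(N,j-1),\quad 2\le j\le K,\\
2B_K, & 1/N<T<T_E(N,K),\\
B_K, & T=1/N,\\
2^N-2, & 0<T<1/N.
\end{cases}$$

*For $N=2$, the value is $0$ when $T\ge\frac12$ and $2$ when $T<\frac12$.*

Proof: There are $\binom Nk$ segments with $|A|=k$, and they share only $\overline{\mathbf w}$. Add up the counts of theorem 4.3, using the order (7). The $M$-th power comes from the product structure of section 2. *Q.E.D.*

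## 5 Stability of renormalization equilibria

Let $V_+$ be the space of zero-sum vectors supported on $A$, and $V_-$ the space of zero-sum vectors supported off $A$.

**Theorem 5.1** *Let $\mathbf w=\mathbf w_A(x)$, $x>0$, be an equilibrium at temperature $T$. Then $\mathbb R^N$ is the orthogonal sum of the following subspaces, and $J$ acts on each as the scalar shown.*

| Subspace | Dimension | Eigenvalue |
|---|---|---|
| span of $\mathbf 1$ | $1$ | $0$ |
| span of $\mathbf w-\overline{\mathbf w}$ | $1$ | $\lambda_*(x)=N\gamma_1\gamma_2/T>0$ |
| $V_+$ | $k-1$ | $\lambda_+=\gamma_1/T=x/(1-e^{-x})>1$ |
| $V_-$ | $N-k-1$ | $\lambda_-=\gamma_2/T=x/(e^x-1)\in(0,1)$ |

*Moreover, $\lambda_*>1$ at inner equilibria, $\lambda_*=1$ at folds, and $\lambda_*<1$ at outer equilibria.*

Proof: The first two subspaces together span the vectors that are constant on $A$ and constant off $A$. They are orthogonal to each other and to $V_\pm$, and the dimensions add up to $N$.

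By (2), $J\mathbf 1=\mathbf 0$. If $\mathbf v\in V_\pm$, then $\mathbf w'\mathbf v=0$, so $J\mathbf v=\operatorname{diag}(\mathbf w)\mathbf v/T$. This gives the eigenvalues $\gamma_1/T$ and $\gamma_2/T$. Their expressions in $x$ follow from $T=(\gamma_1-\gamma_2)/x$, and their bounds from $1-e^{-x}<x<e^x-1$.

Now differentiate (5) in $x$ with $T$ held fixed, and evaluate at the equilibrium, where $g(x)/T=x$. The tangent vector $d\mathbf w_A/dx$ is an eigenvector with eigenvalue $g'(x)/T$, which equals both $\lambda_*(x)$ and $N\gamma_1\gamma_2/T$. By (3), this tangent is a nonzero multiple of $\mathbf w-\overline{\mathbf w}$. The last assertion is lemma 4.2. *Q.E.D.*

Within the simplex, an outer equilibrium thus has $k-1$ expanding and $N-k$ contracting directions. An inner one has $k$ expanding and $N-k-1$ contracting directions.

Tiňo writes the radial eigenvalue as $\gamma_1(\gamma_1-\|\mathbf w\|^2)/[T(\gamma_1-1/N)]$. This agrees with the table, because $\gamma_1-\|\mathbf w\|^2=(N-k)\gamma_2\,g$ and $\gamma_1-1/N=(N-k)g/N$.

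**Theorem 5.2** *Consider an equilibrium with $k$ coordinates equal to $\gamma_1>1/N$. If $k\ge N/2$, then $0<\lambda_*<1$. If $k<N/2$, then $\lambda_*>1$ for $\gamma_1<\gamma_1^*$ and $0<\lambda_*<1$ for $\gamma_1>\gamma_1^*$, where the threshold (9) satisfies $1/(2k)<\gamma_1^*<1/k$.*

Proof: Since $\gamma_1$ increases with $x$, only the bound $\gamma_1^*>1/(2k)$ goes beyond theorem 5.1. Suppose $\gamma_1\le1/(2k)$, that is, $\rho e^x\le1-\rho$. Then for $0<y<x$,

$$\rho e^y+(1-\rho)e^{-y}-1=(1-e^{-y})\big(\rho e^y-(1-\rho)\big)<0.$$

The integrand in (6) is thus below 1 for $0<s<1$. So $\lambda_*(x)>1$, and $x<x_k$. *Q.E.D.*

### 5.1 An example

Take $N=3$ and $T=1/(4\ln2)\approx0.361$. The equation $T_1(x)=T$ has the solutions $x=\ln2$ and $x=\ln4$, and $T>1/3$. By theorem 4.3 there are exactly seven equilibria:

- the point $\overline{\mathbf w}$, which is stable;
- three inner saddles, the permutations of $(\frac12,\frac14,\frac14)$, with $\lambda_*=\frac32\ln2\approx1.04$ and $\lambda_-=\ln2$;
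- three outer attractors, the permutations of $(\frac23,\frac16,\frac16)$, with $\lambda_*=\frac43\ln2\approx0.92$ and $\lambda_-=\frac23\ln2$.

### 5.2 Equilibria near the vertices

**Theorem 5.3** *The outer equilibria with $k=1$ are asymptotically stable. They exist exactly for $0<T<T_E(N,1)$, one on each segment leading to a vertex. Every other equilibrium different from $\overline{\mathbf w}$ is unstable.*

*At these stable equilibria, the spectral radius of $J$ is $\lambda_*$. As $T$ falls from $T_E(N,1)$ to $0$, $\lambda_*$ decreases strictly from 1 to 0, and $\lambda_-$ decreases strictly to 0.*

Proof: Existence is theorem 4.3. By theorem 5.1, an outer equilibrium with $k=1$ has all its eigenvalues in $[0,1)$. An equilibrium that is inner, or has $k\ge2$, has an eigenvalue above 1.

This leaves the fold with $k=1$, at $T=T_E(N,1)$. By (5), ISM acts on its segment by $y\mapsto yT_1(y)/T$, which is less than $y$ for $0<y<x_1$. Every orbit starting in $(0,x_1)$ therefore decreases to the fixed point $0$, so the fold is unstable.

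Next, (6) says that

$$\frac1{\lambda_*}=\frac{\rho}{\lambda_-}+\frac{1-\rho}{\lambda_+}. \tag{10}$$

Hence $\lambda_-<\lambda_*$, and $\lambda_*$ is the spectral radius when $k=1$. As $T$ falls from $T_E(N,1)$ to $0$, the outer solution $x$ increases from $x_1$ to $\infty$. The claim about $\lambda_*$ is then lemma 4.2. The claim about $\lambda_-$ follows from $1/\lambda_-=\int_0^1e^{sx}\,ds$. *Q.E.D.*

Fix $r\in(0,1)$, and consider the temperatures at which some stable equilibrium other than $\overline{\mathbf w}$ has spectral radius above $r$. By theorem 5.3, they form an interval with upper end $T_E(N,1)$, whose length tends to $0$ as $r\uparrow1$. In this precise sense, weak attraction towards the vertices occurs only just below the first bifurcation temperature.

## 6 Discussion

The results of (Tiňo, ms.) correspond to ours as follows.

| In (Tiňo, ms.) | Here |
|---|---|
| Theorems 4.1, 5.6 (position, invariant segments) | Theorem 4.1 |
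| Theorems 4.2, 4.3, 4.5 (branches and their order) | Theorem 4.3 and (9) |
| Theorem 4.6 (number of equilibria) | Theorem 4.4 |
| Theorems 5.2, 5.7, 5.8 (eigenspaces) | Theorem 5.1 |
| Theorems 5.3, 5.4, 5.5 (radial stability) | Theorem 5.2 |
| Section 5.2 (attractors and their rates) | Theorem 5.3 |

Several ingredients are not new. The two-value property is in (Tiňo, 2007) and is classical for the Potts model, where logarithms of coordinate ratios are also customary variables. The invariant segments and the treatment of $V_\pm$ follow (Tiňo, ms.). Identity (8) is an instance of the familiar link between a turning point of a branch and an eigenvalue equal to 1, which Tiňo checks for $k=1$. A weighted sum like the one in (10) already enters the Hessian analysis of Lee (2022, section 7). The integrals in (6) are instances of the standard integral formula for the logarithmic mean.

The step for which we know no earlier source is to read (6) as a convex function of $x$ and derive the classification from it. The concavity of the temperature curve is then unnecessary, because (8) already gives its shape. The three comparisons for the radial eigenvalue reduce to lemma 4.2 and one factorization. The monotonicity of the attraction rate, which Tiňo obtains from a second concavity claim, is part of the same lemma.

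Tiňo interprets the weak attraction of section 5.2 as the reason why intermittent search occurs near $T_E(N,1)$. That interpretation involves the reinforcement step, which is analyzed neither there nor here. We have proved the statement about the renormalization map on which it rests.

## 7 Conclusion

For every $N\ge2$ and $T>0$, the non-uniform equilibria of iterative softmax lie on invariant segments and solve one scalar equation. Along each segment, the reciprocal of the radial eigenvalue is an average of exponentials. Its convexity determines how many equilibria there are, where radial stability changes, and how the attractors near the vertices strengthen as the system cools.

## References

R.S. Ellis and K. Wang. Limit theorems for the empirical vector of the Curie–Weiss–Potts model. *Stochastic Processes and their Applications*, 35(1):59–79, 1990.

A. Galanis, D. Štefankovič, and E. Vigoda. Swendsen–Wang algorithm on the mean-field Potts model. arXiv:1502.06593, 2015.

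S. Kim and J. Lee. Sharp mixing time asymptotics of Glauber dynamics for the Curie–Weiss–Potts model at low temperatures. arXiv:2602.19545, 2026.

T. Kwok and K.A. Smith. Optimization via intermittency with a self-organizing neural network. *Neural Computation*, 17:2454–2481, 2005.

C. Landim and I. Seo. Metastability of non-reversible, mean-field Potts model with three spins. *Journal of Statistical Physics*, 165:693–726, 2016.

J. Lee. Energy landscape and metastability of Curie–Weiss–Potts model. *Journal of Statistical Physics*, 187, 2022. Section numbers refer to arXiv:2110.03160.

K.A. Smith. Solving the generalized quadratic assignment problem using a self-organizing process. In *Proceedings of the IEEE International Conference on Neural Networks*, volume 4, pages 1876–1879, 1995.

P. Tiňo. Equilibria of iterative softmax and critical temperatures for intermittent search in self-organizing neural networks. *Neural Computation*, 19(4):1056–1081, 2007.

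P. Tiňo. Bifurcation structure of equilibria of adaptation dynamics in self-organizing neural networks. Manuscript, School of Computer Science, University of Birmingham. Cited as (Tiňo, ms.).
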